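# Kantorovich theory with a Lipschitz condition only at the endpoints of Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence criteria for Newton's method have been weakened by imposing the Lipschitz condition on fewer and fewer pairs of points. Regmi, Argyros, George and Argyros (2023) proposed keeping only the pairs formed by a point and its own Newton iterate. The usual proof does not survive this restriction. We study what the restricted condition implies for continuously differentiable operators between Banach spaces. Let $\lambda$ bound the first step, and let $M_0$ be a center-Lipschitz constant on a domain containing the ball of radius $1/M_0$ about the starting point. Let $K\le M_0$ be such a constant along the first step, and let $d$ be the endpoint constant. If $\lambda(M_0+\sqrt{K\max\{M_0,9d\}})<1$, Newton's method converges quadratically. If $\lambda(M_0+\sqrt{KM_0})>1$, then for every $d>0$ some smooth finite-dimensional equation with these constants has no solution in its domain. Thus the threshold is exact for $d\le M_0/9$, apart from the case of equality, and $d$ cannot simply replace the Lipschitz constant in the earlier theory. For a general endpoint modulus, a uniform radius of convergence about regular solutions exists if and only if the modulus satisfies Dini's condition. Real equations behave differently: if the derivative does not vanish within distance $9\lambda$ of the starting point, then $d\lambda\le1/100$ gives existence and convergence with no center condition.

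**Keywords** Newton's method · Kantorovich theorem · Center-Lipschitz condition · Dini condition · Convergence

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25 · 58C15

## 1 Introduction

Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and let $F:\Omega\to Y$ be continuously Fréchet differentiable. Newton's process (NP) for the equation $F(x)=0$ is

$$x_{n+1}=Nx_n,\qquad Nw=w-F'(w)^{-1}F(w).$$

We call $(w,Nw)$ a *Newton pair in* $D$ if $F'(w)$ is invertible and both points belong to $D$. A zero of $F$ is *regular* if $F'$ is invertible there. Open and closed balls are written $B(x,r)$ and $B[x,r]$.

Kantorovich's theorem gives convergence when $2M_1\lambda\le1$, where $\lambda$ bounds the first step and $M_1$ is a Lipschitz constant of $F'(x_0)^{-1}F'$ on a sufficiently large ball (Kantorovich and Akilov 1982; Ferreira and Svaiter 2012). Much later work asks how little of this Lipschitz information is needed. Argyros (2004) and Argyros and Hilout (2012) used a center-Lipschitz constant $M_0$ to bound the inverses. Regmi et al. (2023) combined it with constants $K_0,K$ for the first step and a Lipschitz constant $M$ on a restricted ball. Their Remark 4.4 goes further: it asserts that $M$ may be replaced by a constant measured on Newton pairs alone.

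This suggests the following conditions (H), with positive parameters $\lambda,K,M_0,d$ and $K\le M_0$.

**(H1)** $F'(x_0)$ is invertible, $\|F'(x_0)^{-1}F(x_0)\|\le\lambda$, and $\Omega$ contains $x_1$ and $B(x_0,1/M_0)$.

**(H2)** $\|F'(x_0)^{-1}(F'(w)-F'(x_0))\|\le M_0\|w-x_0\|$ for all $w\in\Omega$.

**(H3)** The same inequality holds with $K$ in place of $M_0$ on the segment $[x_0,x_1]$.

**(H4)** For every Newton pair in $\Omega$,
$$\|F'(x_0)^{-1}(F'(Nw)-F'(w))\|\le d\,\|Nw-w\|.$$

The standard proof rests on the identity

$$F(Nw)=\int_0^1\big(F'(w+\xi(Nw-w))-F'(w)\big)(Nw-w)\,d\xi .$$

Condition (H4) controls the integrand only at $\xi=1$, so it gives no direct bound on the new residual. The earlier theorems known to us with hypotheses attached to Newton steps control either the whole segment (Deuflhard 2004) or the residual itself (Proinov 2010). One can also discard (H4) and use (H2) alone. Gutiérrez and Hernández (2000) obtained convergence in that way for $M_0\lambda$ up to about $0.17$.

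We prove four results.

1. Under (H), NP converges quadratically if
$$\lambda\Big(M_0+\sqrt{K\max\{M_0,9d\}}\Big)<1 \tag{1.1}$$
(Theorem 3.2). For $K=M_0$ and $d\le M_0/9$, this reads $2M_0\lambda<1$.

2. If $\lambda(M_0+\sqrt{KM_0})>1$, then (H) does not imply the existence of a solution, however small $d$ is (Theorem 5.1). In particular, the assertion in Remark 4.4 of Regmi et al. (2023) is false.

3. Under an endpoint condition with modulus $\omega$, a radius of convergence about regular zeros that depends only on $\omega$ exists exactly when $\int_0^1\omega(u)\,du/u<\infty$. For a linear modulus we determine the best radius within a factor of two (Theorem 5.3).

4. For real equations whose derivative does not vanish on $B(x_0,9\lambda)$, condition (H4) with $d\lambda\le1/100$ suffices without (H2) or (H3) (Theorem 5.4).

The positive results use (H4) on all nearby orbits, and their proof runs outward from the solution. Summing increments along an orbit is a familiar device for cohomological equations (Livšic 1972). The difficulty here is that the orbits are not known in advance to converge.

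For the negative results we add variables in which a Newton step records its starting point. The derivative at the endpoint can then be adjusted on a very thin set. The use of small, fast oscillations for such a purpose is borrowed from Nash (1954) and from holonomic approximation (Eliashberg and Mishachev 2002). The dimension of our examples depends on the parameters.

Section 2 introduces two real functions, and Sect. 3 proves convergence. Section 4 contains the lifting construction, which is applied in Sect. 5. Section 6 concludes.

## 2 Real functions

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is a *Dini modulus* if $\int_0^1\omega(u)\,du/u<\infty$. Our first function will majorize the variation of the derivative about a solution.

**Lemma 2.1** *For a Dini modulus $\omega$, the function*
$$a(s)=\sum_{k=0}^\infty\omega\big(4s/3^{k+1}\big)$$
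*is finite, continuous and nondecreasing, with $a(0)=0$. There is $r>0$ such that*
$$4a(s)+\frac3s\int_0^sa(u)\,du<1\qquad(0<s<r). \tag{2.1}$$
*If $\omega(s)=ds$, then $a(s)=2ds$, and (2.1) holds for $r\le1/(11d)$.*

*Proof* Since $\omega(x)\log3\le\int_x^{3x}\omega(u)\,du/u$, we have $a(s)\log 3\le\int_0^{4s}\omega(u)\,du/u$. By monotonicity, the series converges uniformly on bounded intervals. Any $r$ with $a(r)<1/7$ satisfies (2.1). In the linear case the left side of (2.1) equals $11ds$. □

The second function will produce cycles. A *profile for $\omega$ on $[0,r]$* is a continuous nondecreasing function $b:[0,r]\to[0,\frac12]$ that vanishes near $0$, has $b(r)=\frac12$, and satisfies

$$\Big(\delta-b\Big(\frac{\delta t}{1-\delta}\Big)\Big)_+<\omega\Big(\frac t{1-\delta}\Big)\qquad(0<t\le r,\ \ 0\le\delta\le b(t)). \tag{2.2}$$

Here $x_+=\max\{x,0\}$.

**Lemma 2.2** *A profile on $[0,r]$ exists in each of the following cases:*

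(i) *$\omega$ is not a Dini modulus, and $r>0$;*

(ii) *$\omega(s)=ds$, and $3-2\sqrt2<dr<\frac12$.*

*Proof* (i) Here $\omega>0$ on $(0,\infty)$. Put $\Phi(x)=\int_0^x\log(1/u)\,du$. Because the Dini integral diverges, we can choose $r_0\in(0,r)$ so that the formula
$$\Phi(b(t))=\frac12\int_{r_0}^{\max\{t,r_0\}}\frac{\omega(u)}u\,du$$
defines a function $b:[0,r]\to[0,\frac12]$ with $b(r)=\frac12$. If $b(\delta t)<\delta\le b(t)$, then
$$(\delta-b(\delta t))\log\frac1\delta\le\Phi(\delta)-\Phi(b(\delta t))\le\Phi(b(t))-\Phi(b(\delta t))\le\frac{\omega(t)}2\log\frac1\delta .$$
Hence $(\delta-b(\delta t))_+\le\omega(t)/2$ for $0\le\delta\le b(t)$. Monotonicity gives (2.2).

(ii) By scaling, take $d=1$. Choose $r'\in(3-2\sqrt2,r)$ and put $r_0=r'-(3-2\sqrt2)$. Let $b(t)=(t-r_0)_+$ on $[0,r']$, and let $b$ be affine on $[r',r]$ with $b(r)=\frac12$. Then $b(t)\ge t-r_0$ throughout.

For $t\le r'$, inequality (2.2) follows from $\delta<t$. For $t>r'$, it suffices to show that $\delta+r_0<t(1+\delta)/(1-\delta)$. This holds because
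$$\max_{0\le\delta\le1/2}\frac{\delta(1-\delta)}{1+\delta}=3-2\sqrt2.\qquad\square$$

## 3 Convergence of NP

We first show that an endpoint condition propagates outward from a regular zero. No uniform continuity of $F'$ is assumed.

**Lemma 3.1** *Let $D\subset\Omega$ be open and convex, and let $x_*\in D$ be a regular zero. Put $\alpha=\|F'(x_*)^{-1}\|^{-1}$. Suppose that $\omega$ is a Dini modulus and*
$$\|F'(Nw)-F'(w)\|\le\alpha\,\omega(\|Nw-w\|)$$
*for all Newton pairs in $D$. Let $r$ satisfy (2.1), with $B(x_*,r/3)\subset D$. Then for every $w\in D$ with $s=\|w-x_*\|<r$, the operator $F'(w)$ is invertible and*
$$\|F'(w)-F'(x_*)\|\le\alpha\,a(s), \tag{3.1}$$
$$\|Nw-x_*\|\le\frac{sa(s)+\int_0^sa(u)\,du}{1-a(s)}\le\frac s3. \tag{3.2}$$

*Proof* Take $x_*=0$. Call $w$ *contracting* if $F'(w)$ is invertible and $\|Nw\|\le\|w\|/3$. We use the identity
$$F'(w)Nw=\int_0^1\big(F'(w)-F'(\xi w)\big)w\,d\xi. \tag{3.3}$$
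Together with the continuity of $F'$ at $0$, it shows that all points sufficiently near $0$ are contracting.

Suppose that all points of $D\cap B(0,\rho)$ are contracting, where $0<\rho\le r$. Let $w\in D$ satisfy $0<\|w\|<\min\{3\rho,r\}$.

If $v\in[0,w]$ is contracting, then $Nv\in B(0,\min\{\rho,r/3\})\subset D$. All later iterates are therefore contracting and lie in $D$. Thus
$$N^kv\to0,\qquad\|N^{k+1}v-N^kv\|\le4\|v\|/3^{k+1}.$$
Summing the endpoint inequalities and using $F'(N^kv)\to F'(0)$ gives (3.1) at $v$.

Let $\xi_*>0$ be the supremum of those $\xi\in(0,1]$ for which all points of $[0,\xi w]$ are contracting. Put $v=\xi_*w$. By continuity, (3.1) holds on the whole segment $[0,v]$. The Banach perturbation lemma and (3.3) now give the first inequality of (3.2) at $v$. By (2.1), the second inequality is strict. Hence all points near $v$ are contracting. It follows that $\xi_*=1$, and that (3.1) and (3.2) hold at $w$.

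We may thus replace $\rho$ by $\min\{3\rho,r\}$. Finitely many repetitions complete the proof. □

Near the threshold in (1.1), the center condition alone allows the solution to be almost singular and almost on the boundary. The next proof shows that (H4) prevents both from obstructing convergence.

**Theorem 3.2** *Assume (H) and (1.1). Put*
$$\beta=1-M_0\lambda,\qquad L=\max\{M_0,9d\},\qquad q=\frac{3dK\lambda^2}{\beta^2}<\frac13 .$$
*Then NP is well defined and converges to a zero $x_*$, the only one in $B(x_0,1/M_0)$. Moreover, $\|F'(x_*)^{-1}F'(x_0)\|\le13/(11\beta)$, and for $n\ge1$,*
$$\|x_{n+1}-x_*\|\le\frac{13d}{3\beta}\|x_n-x_*\|^2,\qquad\|x_n-x_*\|\le\frac{13K\lambda^2}{20\beta}\,q^{2^{n-1}-1}. \tag{3.4}$$
*Condition (H4) is needed only for Newton pairs in $B(x_1,\beta/L)$.*

*Proof* Condition (H3) gives $\|F'(x_0)^{-1}F(x_1)\|\le K\lambda^2/2$. Also $B(x_1,\beta/L)\subset B(x_0,1/M_0)$. On $D=B(0,\beta)$, define
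$$G(x)=LF'(x_0)^{-1}F(x_1+x/L).$$
This change of variables preserves Newton steps. The map $G$ has endpoint constant $d_1=d/L\le1/9$, and
$$\|I-G'(x)\|\le1-\beta+\|x\|,\qquad\eta:=\|G(0)\|\le\frac{LK\lambda^2}2<\frac{\beta^2}2. \tag{3.5}$$
The case $\eta=0$ is immediate, so suppose that $\eta>0$.

*A path to the solution.* For $0\le\rho\le\eta$, put
$$u(\rho)=\sqrt{\beta^2-2\eta+2\rho},\qquad T_\rho(x)=x-G(x)+\frac\rho\eta G(0).$$
By (3.5),
$$\|T_\rho(x)\|\le(1-\beta)\|x\|+\tfrac12\|x\|^2+\eta-\rho.$$
Hence $T_\rho$ maps $B[0,\beta-u(\rho)]$ into itself. On the largest of these balls, each $T_\rho$ has Lipschitz constant at most $1-u(0)<1$. The fixed points $y_\rho$ therefore depend continuously on $\rho$, and
$$y_\eta=0,\qquad\|G(y_\rho)\|=\rho,\qquad(\beta-\|y_\rho\|)^2>2\rho. \tag{3.6}$$

*Estimates near the solution.* The zero $y_0$ is regular by (3.5). Put
$$\alpha=\|G'(y_0)^{-1}\|^{-1},\qquad\delta=\beta-\|y_0\|>0,\qquad r=\min\Big\{\frac\alpha{11d_1},\,3\delta\Big\}.$$
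Lemma 3.1 applies with $\omega(s)=d_1s/\alpha$. For $w\in D$ and $s=\|w-y_0\|<r$, it gives $\|G'(w)-G'(y_0)\|\le2d_1s$. Integration along $[y_0,w]$ yields
$$\|G(w)\|\ge(\alpha-d_1s)s\ge\tfrac{10}{11}\alpha s. \tag{3.7}$$
Since $\|A^{-1}\|^{-1}=\inf_{\|v\|=1}\|Av\|$ for invertible $A$, we also have
$$\beta-\|w\|\le\|G'(w)^{-1}\|^{-1}\le\alpha+2d_1s\le\tfrac{13}{11}\alpha. \tag{3.8}$$

*These estimates reach the starting point.* Suppose that $\|y_0\|\ge r$. Then every $s\in(0,r)$ equals $\|y_\rho-y_0\|$ for some $\rho$. Combining (3.6)–(3.8) with $\beta-\|y_\rho\|\le\delta+s$, we obtain
$$\tfrac{20}{11}\alpha s\le\Big(\min\big\{\tfrac{13}{11}\alpha,\ \delta+s\big\}\Big)^2\qquad(0<s<r). \tag{3.9}$$
The first entry of the minimum gives
$$r\le\frac{169}{220}\alpha<\frac9{11}\alpha\le\frac{\alpha}{11d_1}.$$
Thus $r=3\delta$. Taking $s=\delta$ in (3.9) gives $\delta\ge5\alpha/11$. Hence $r\ge15\alpha/11$, a contradiction.

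So $\|y_0\|<r$, and NP for $G$ converges from $0$ by Lemma 3.1. At $w=0$, (3.7) and (3.8) give $\alpha\ge11\beta/13$ and $\|y_0\|\le13\eta/(10\beta)$. By (3.2), an error $s$ is followed by an error of at most
$$\frac{3d_1s^2}{\alpha-2d_1s}\le\frac{11d_1}{3\alpha}s^2\le\frac{13d_1}{3\beta}s^2 .$$
Returning to $F$ gives the bound on the inverse and, by induction, (3.4).

Finally, (H2) makes $x-F'(x_0)^{-1}F(x)$ a contraction on each closed segment in $B(x_0,1/M_0)$. This proves uniqueness. □

**Remark 3.3** Near a regular zero, the endpoint Lipschitz condition is equivalent to a center-Lipschitz condition *at that zero*. One direction is (3.1). Conversely, suppose that $\|F'(w)-F'(x_*)\|\le c\|w-x_*\|$ near $x_*$. Sufficiently near $x_*$ we have $\|Nw-x_*\|\le\|w-x_*\|/3$, and hence $\|F'(Nw)-F'(w)\|\le2c\|Nw-w\|$. Unlike the latter center condition, (H4) does not refer to the unknown solution.

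## 4 Lifting of scalar models

All norms in this section are Euclidean. A *scalar model* consists of a function $f\in C^\infty(\mathbb R)$ and intervals
$$J(t)=[\underline p(t),\overline p(t)]\subset(0,\infty)$$
with continuous endpoints and $f'(t)\in J(t)$. The interval $J(t)$ lists the slopes allowed at $t$. Put
$$O=\{t:\underline p(t)<\overline p(t)\},\qquad\nu(t,p)=t-\frac{f(t)}p,\qquad E(t,p)=\operatorname{dist}\big(p,J(\nu(t,p))\big).$$
Thus $E$ is the least change of slope that the model forces in one step. We assume:

**(S1)** Some continuous $V:\mathbb R\to\mathbb R$ satisfies $V(\nu(t,p))>V(t)$ for all $t\in O$ and $p\in J(t)$.

**(S2)** For some $t_1>0$, neither $t$ nor $\nu(t,f'(t))$ belongs to $O$ when $|t|\le2t_1$.

After adding variables, this least change can be nearly achieved at all Newton pairs simultaneously.

**Proposition 4.1** *Assume (S1) and (S2), and let $R,\varepsilon>0$. There are $m\ge0$ and a $C^\infty$ map $F:\mathbb R^{1+m}\to\mathbb R^{1+m}$, with first component $g$, having the following properties.*

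(i) *$F(t,y)=(f(t),y)$ for $|t|\le t_1$. The function $g-f$ is supported in $O\times\mathbb R^m$, and $|g-f|\le\varepsilon$ on $B[0,R]$.*

(ii) *At each $w=(t,y)\in B[0,R]$, the derivative is invertible, and some $\hat p\in J(t)$ satisfies*
$$\|F'(w)-\operatorname{diag}(\hat p,I)\|\le\varepsilon,\qquad\|Nw-(\nu(t,\hat p),0)\|\le\varepsilon .$$

(iii) *If also $Nw\in B[0,R]$, then $\|F'(Nw)-F'(w)\|\le E(t,\hat p)+\varepsilon$.*

*Proof* Write $B=B[0,R]$ in whichever dimension is being used. Put
$$H=\{t\in[-R,R]:\overline p(t)-\underline p(t)\ge\varepsilon/4\}.$$
Choose a compact set $H'\subset O$ containing $H$ in its interior. By (S1), there is $\gamma>0$ with $V(\nu(t,p))\ge V(t)+4\gamma$ for $t\in H'$ and $p\in J(t)$.

*Step 1: the induction.* An *$\eta$-lift* is a smooth map
$$F(t,y)=(g(t,y),\,y-\tau(t,y))$$
such that $g-f$ is supported in $H'\times\mathbb R^m$, $\tau=0$ for $|t|\le t_1$, and, with $p=\partial_tg$,
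$$|g-f|,\quad\|\nabla_yg\|,\quad\|\tau\|,\quad\|\tau'\|,\quad\operatorname{dist}(p,J(t))\ \le\ \eta\qquad\text{on }B.$$
Below, $C$ denotes constants depending only on the model and $R$, and in particular not on $m$.

Let $\hat p$ be the point of $J(t)$ nearest to $p(w)$. For small $\eta$, the derivative is invertible on $B$, and
$$\|F'(w)-\operatorname{diag}(\hat p,I)\|\le3\eta,\qquad\|Nw-(\nu(t,\hat p),0)\|\le C\eta. \tag{4.1}$$
Write $Nw=(t^+,y^+)$. For small $\eta$, compactness, (4.1) and (S2) give the following implications on $B$:
$$t\in H'\ \Longrightarrow\ V(t^+)\ge V(t)+3\gamma, \tag{4.2}$$
$$t^+\in H'\ \Longrightarrow\ |t|>2t_1\ \text{ and }\ t^+\ne t. \tag{4.3}$$

Call a Newton pair in $B$ *good* if
$$|p(Nw)-p(w)|\le\operatorname{dist}(p(w),J(t^+))+\varepsilon/2. \tag{4.4}$$
If $\eta\le\varepsilon/4$, every pair with $t^+\notin H$ is good. If all pairs are good and $\eta$ is small enough, then (i)–(iii) follow from (4.1) and uniform continuity. It therefore suffices to prove the following statement for every real $s$.

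> $\mathcal P(s)$: for arbitrarily small $\eta$, there is an $\eta$-lift in which every Newton pair in $B$ with $t^+\in H$ and $V(t^+)\le s$ is good.

For sufficiently negative $s$, take $m=0$ and $F=f$. We show that $\mathcal P(s)$ implies $\mathcal P(s+\gamma)$.

Let $F$ be an $\eta$-lift supplied by $\mathcal P(s)$, with $\eta$ small. Choose a smooth $c:\mathbb R\to[0,1]$ that equals $1$ on $\{t\in H:V(t)\ge s\}$ and is supported in $\{t\in H':V(t)>s-\gamma\}$. Put
$$Q=\{w\in B:t^+(w)\in\operatorname{supp}c\},\qquad\Delta=Nw-w=(\Delta_t,\Delta_y).$$
If $Q$ is empty, $F$ itself serves. Otherwise, by (4.3), $Q$ has a bounded open neighborhood $U$ on whose closure $F'$ is invertible, $|t|>2t_1$ and $\Delta_t\ne0$. Choose a smooth function $\pi$ on $U$ that differs by at most $\eta$ from the point of $J(t^+(w))$ nearest to $p(w)$. This is the slope to be installed at the end of the step.

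*Step 2: recording the starting point.* If an equation $z-\kappa(w)=0$ is appended to the system, a Newton step sends the new variable to
$$[\kappa](w)=\kappa(w)+\kappa'(w)\Delta .$$
For monomials this gives
$$[t]=t^+,\qquad[t^2]=(t^+)^2-\Delta_t^2,\qquad[t^3]=(t^+)^3-3t^+\Delta_t^2+2\Delta_t^3,$$
$$[y]=y^+,\qquad[ty]=t^+y^+-\Delta_t\Delta_y .$$
Since $\Delta_t\ne0$ on $U$, these values determine $Nw$ and $\Delta$, and hence $w$, continuously.

Next, let $\ell$ range over the linear forms $t$ and $t\pm y_j$, $1\le j\le m$. Identify $\mathbb C$ with $\mathbb R^2$. For $k\ge1$, the derivative of $[k^{-1}e^{ik\ell}]$ in a unit direction $v$ is
$$-k\,\ell(v)\ell(\Delta)e^{ik\ell}+O(1),$$
uniformly on $\overline U$. For each $v$, some product $\ell(v)\ell(\Delta)$ is nonzero. If $v_t\ne0$, take $\ell=t$. Otherwise choose $j$ with $v_{y_j}\ne0$ and a sign for which $\Delta_t\pm\Delta_{y_j}\ne0$. By compactness, $\max_\ell|\ell(v)\ell(\Delta)|$ has a positive lower bound.

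Let $\zeta(t)$ be smooth, equal to $0$ for $|t|\le t_1$ and to $1$ for $|t|\ge2t_1$. Define
$$\kappa(w)=c_0\,\zeta(t)\big(t,\,t^2,\,t^3,\,y,\,ty,\,(k^{-1}e^{ik\ell(w)})_\ell\big),\qquad Z=[\kappa].$$
Fix $c_0>0$ so that $\|\kappa\|,\|\kappa'\|\le\eta$ on $B$ for all $k\ge1$. For large $k$, the map $Z$ embeds $U$, and $\|Z'(w)v\|\ge\Lambda_k\|v\|$ with $\Lambda_k\to\infty$.

Compose the normal projection of a tubular neighborhood of $Z(U)$ with $Z^{-1}$. On a small neighborhood $W$ of $Z(Q)$, this gives a smooth map $\Gamma:W\to U$ with
$$\Gamma(Z(w))=w\quad(w\in Q),\qquad\|\Gamma'\|\le2/\Lambda_k .$$
Put $T=t^+\circ\Gamma$ and $P=\pi\circ\Gamma$. The function $t^+$ does not depend on $k$, so we can fix $k$ large enough that $\|\nabla T\|\le\eta$ on $W$.

*Step 3: installing the slope.* Choose a smooth function $\phi$ with values in $[0,1]$, compactly supported in $W$ and equal to $1$ on $Z(Q)$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=0$, $\chi'(0)=1$ and $-\eta\le\chi'\le1$. For $\sigma>0$, set
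$$\psi(t,y,z)=c(t)\phi(z)\big(P(z)-p(t,y)\big)\,\sigma\chi\Big(\frac{t-T(z)}\sigma\Big),$$
extended by zero for $z\notin W$, and define
$$\widetilde F(t,y,z)=(g+\psi,\ y-\tau,\ z-\kappa).$$

Let $\theta=c(t)\phi(z)\chi'((t-T(z))/\sigma)\in[-\eta,1]$. With all previous choices fixed, the following estimates hold uniformly on $B$ as $\sigma\to0$:
$$\psi=O(\sigma),\qquad\nabla_y\psi=O(\sigma),$$
$$\partial_t\psi=\theta(P-p)+O(\sigma),\qquad\nabla_z\psi=-\theta(P-p)\nabla T+O(\sigma).$$
Where $\theta\ne0$, we have $t-T(z)=O(\sigma)$. For small $\sigma$, it follows there that $\operatorname{dist}(P,J(t))\le2\eta$ and $|P-p|\le C$. Since $J(t)$ is an interval, the new slope $\tilde p=p+\partial_t\psi$ lies within $C\eta$ of it. Thus $\widetilde F$ is a $C\eta$-lift.

*Step 4: verification.* Consider a Newton pair of $\widetilde F$ in $B$ that starts at $(w,z)$ and has $t^+\in H$ and $V(t^+)\le s+\gamma$. By (4.2), applied to $\widetilde F$, we have $t\notin\operatorname{supp}c$. Hence $\psi$ vanishes near $(w,z)$. The starting slope is therefore $p(w)$, the endpoint is $(Nw,Z(w))$, and $(w,Nw)$ is a Newton pair of $F$ in $B$.

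If $t^+\in\operatorname{supp}c$, then $w\in Q$ and $T(Z(w))=t^+$. Consequently,
$$\tilde p(Nw,Z(w))=(1-c(t^+))\,p(Nw)+c(t^+)\,\pi(w).$$
Otherwise the endpoint slope is just $p(Nw)$.

The value $\pi(w)$ satisfies (4.4) in place of $p(Nw)$. If $V(t^+)\ge s$, then $c(t^+)=1$, so the new pair is good. If $V(t^+)<s$, the old pair was good, and (4.4) is preserved by convex combinations of endpoint slopes. This proves $\mathcal P(s+\gamma)$. □

## 5 Special cases and examples

We first show that Theorem 3.2 has the exact threshold when $d\le M_0/9$.

**Theorem 5.1** *Let $0<K\le M_0$ and $\lambda(M_0+\sqrt{KM_0})>1$. For every $d>0$ and $R>\lambda+1/M_0$, there is a $C^\infty$ map $F$ of a finite-dimensional Euclidean space that satisfies (H) with $x_0=0$ and $\Omega=B(0,R)$, has invertible derivative on $\Omega$, and has no zero in $B[0,R]$.*

*Proof* Let $\varphi_0(t)=(1-Kt)_+$ on $[0,\lambda]$ and $\varphi_0(t)=(1-M_0t)_+$ for $t>\lambda$. This function is nonincreasing. If $K\lambda\le1$, the hypothesis gives
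$$\int_0^\infty\varphi_0=\lambda-\frac{K\lambda^2}2+\frac{(1-M_0\lambda)_+^2}{2M_0}<\lambda .$$
If $K\lambda>1$, the integral is $1/(2K)<\lambda$.

Approximating from above, choose a smooth nonincreasing $\varphi:\mathbb R\to(0,1]$ and $t_1>0$ such that
$$\varphi=1\ \text{on }(-\infty,2t_1],\qquad\varphi>\varphi_0\ \text{on }(0,\infty),\qquad2\mu:=\lambda-\int_0^\infty\varphi>0 .$$
Fix $0<\gamma\le\min\{\mu/2,\,d\mu^2/4\}$. Define a smooth $f$ by $f(0)=-\lambda$ and a choice of derivative satisfying
$$\varphi\le f'\le1,\qquad f'(\lambda)=1,\qquad f'=\varphi\ \text{outside }(\lambda-\gamma,\lambda+\gamma).$$
Then $f\le-\mu$ everywhere.

Take $J(t)=[f'(t),1]$. Since $\nu(t,p)\ge t+\mu$, condition (S1) holds with $V(t)=t$. For $|t|\le2t_1$ we have $t\notin O$ and $\nu(t,1)=\lambda\notin O$, which is (S2).

We claim that $E(t,p)\le\gamma/\mu$ for $p\in J(t)$. Write $\nu=\nu(t,p)$. If $\nu\ge\lambda+\gamma$, then $f'(\nu)=\varphi(\nu)\le\varphi(t)\le p$, so $E=0$. Otherwise, the inequality $t-f(t)\ge\lambda$ gives
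$$\gamma>\nu-\lambda\ge|f(t)|(1/p-1)\ge\mu(1-p).$$
Since $1\in J(\nu)$, the claim follows.

Apply Proposition 4.1 with $\varepsilon\le\min\{\mu/2,d\mu/4\}$. The first component of $F$ is negative on $B[0,R]$. Every Newton pair there satisfies
$$\|F'(Nw)-F'(w)\|\le\gamma/\mu+\varepsilon\le d\mu/2\le d\|Nw-w\|.$$
Also $F'(0)=I$ and $x_1=(\lambda,0)$. Thus (H1) and (H4) hold.

Finally, $F'=I$ for $|t|\le t_1$, and $\|F'-I\|\le1-\varphi(t)+\varepsilon$ elsewhere in the ball. We have $1-\varphi(t)<M_0|t|$ for $t_1\le|t|\le R$, and $1-\varphi(t)<Kt$ for $t_1\le t\le\lambda$. By compactness, (H2) and (H3) hold when $\varepsilon$ is small enough. □

**Example 5.2** Take $K_0=K=M_0=1$, $\lambda=0.55$ and $d=0.01$. With $d$ in place of $M$, the majorizing sequence (2.1) of Regmi et al. (2023) is
$$s_1=0.55,\qquad s_2=0.8861\ldots,\qquad s_{n+2}=s_{n+1}+\frac{0.01\,(s_{n+1}-s_n)^2}{2(1-s_{n+1})}.$$
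While the terms are below $0.9$, each new increment is at most $0.017$ times the previous one. By induction all terms are below $0.893$, so the hypothesis of their Lemma 2.1 holds. Their Remark 4.4(ii) would now give a solution in $B[0,0.893]$. Theorem 5.1 supplies an operator with these constants and no such solution. The example also applies to part (iii) of that remark. It does not concern their results under the full Lipschitz condition.

We turn to general moduli. Let $r_*(\omega)$ be the supremum of the radii $R$ with the following property, or zero if there are none. Whenever a $C^1$ operator between Banach spaces has a regular zero $x_*$, is defined on $B(x_*,R)$, and satisfies
$$\|F'(x_*)^{-1}(F'(Nw)-F'(w))\|\le\omega(\|Nw-w\|) \tag{5.1}$$
for all Newton pairs in that ball, NP converges to $x_*$ from every point of the ball.

**Theorem 5.3** *The radius $r_*(\omega)$ is positive if and only if $\omega$ is a Dini modulus. For $\omega(s)=ds$,*
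$$\frac1{11d}\le r_*(\omega)\le\frac{3-2\sqrt2}d .$$
*The counterexamples can be taken smooth and finite-dimensional.*

*Proof* The lower bounds follow from Lemmas 2.1 and 3.1, applied to $F'(x_*)^{-1}F$. By Lemma 2.2, it remains to construct a counterexample on $B(0,R)$ from a profile $b$ on $[0,r]$ with $r<R$. Extend $b$ by $\frac12$ beyond $r$. Note that (2.2) implies $\omega>0$ on $(0,\infty)$.

For $0<\gamma<\frac14$, choose a smooth even function $h$, nonincreasing on $[0,\infty)$, with $h=1$ on $[0,(1-\gamma)r]$ and $h=0$ on $[r,\infty)$. Put
$$\bar h=\frac1r\int_0^rh,\qquad p_0=\frac{\bar h}{1+\bar h},\qquad f(0)=0,\qquad f'=p_0+(1-p_0)h .$$
Then $\frac12-\gamma<p_0<\frac12$, and $f(t)=p_0(t+r)$ for $t\ge r$. In particular, $\{r,-r\}$ is a Newton cycle. Define
$$\overline p=f',\qquad\underline p(t)=\min\big\{f'(t),\ \max\{1-b(|t|),\tfrac12+\gamma\}\big\}.$$

For $t\in O$ and $p\in J(t)$, we have $\frac12<p\le f'(t)\le f(t)/t\le1$. Hence $|\nu(t,p)|<|t|$, and (S1) holds with $V(t)=-|t|$. Condition (S2) holds for any $t_1\le r/4$ such that $b$ vanishes on $[0,2t_1]$. Fix such a $t_1>0$, independently of $\gamma$.

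We claim that, for small $\gamma$,
$$E(t,p)<\omega(|\nu(t,p)-t|)\qquad(t_1\le|t|\le R,\ p\in J(t)). \tag{5.2}$$
For $|t|\ge r$ we have $E=0$. If the claim failed, symmetry and compactness would give violations with
$$\gamma_j\to0,\qquad(t_j,p_j)\to(t,1-\delta),\qquad t_1\le t\le r.$$
The definition of $J$ gives $0\le\delta\le b(t)$. When $t=r$, this uses $p_0\to\frac12$.

The functions $f$ tend uniformly to the identity on $[-r,r]$. Thus $|\nu_j|\to t':=\delta t/(1-\delta)$ and $|\nu_j-t_j|\to t/(1-\delta)$. The lower endpoints of $J(\nu_j)$ have upper limit at most $1-b(t')$. The upper endpoints are eventually $1$ unless $t'=r$. In that case $\delta=\frac12$, and their lower limit is at least $\frac12=\lim p_j$. In both cases,
$$\limsup_jE(t_j,p_j)\le(\delta-b(t'))_+<\omega\big(t/(1-\delta)\big)$$
by (2.2). This contradiction proves (5.2).

Fix such a $\gamma$ and apply Proposition 4.1. By compactness and the strict inequality (5.2), the lifted map satisfies (5.1) with $x_*=0$ for $|t|\ge t_1$, provided $\varepsilon$ is small. For $|t|\le t_1$ it is the identity, so $Nw=0$ and the left side of (5.1) vanishes.

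Near $t=\pm r$, the first component of $F$ equals $f$. If $\varepsilon<R-r$, the iterates from $(r,0)$ therefore stay in $B(0,R)$ and have first coordinates $(-1)^nr$. They do not converge. □

For comparison, a full Lipschitz constant $d$ gives the radius $2/(3d)$ (Rheinboldt 1978; Traub and Woźniakowski 1979). Moreover, when (5.1) is imposed on all pairs of points, identity (3.3) gives a positive radius for every modulus. The need for Dini's condition is thus caused by the restriction to endpoints.

The ball in Theorem 5.1 may be arbitrarily large. The next result shows that examples with large $R/\lambda$ and small $d\lambda$ cannot be one-dimensional.

**Theorem 5.4** *Let $f$ be a real $C^1$ function with nonvanishing derivative on $D=(x_0-9\lambda,x_0+9\lambda)$, and let $|f(x_0)/f'(x_0)|\le\lambda$. If (H4) holds on $D$ with $d\lambda\le1/100$, then $f$ has a zero in $D$, and NP converges to it quadratically.*

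*Proof* We may assume that $f(x_0)\ne0$ and replace $\lambda$ by the length of the first step. Normalize so that $x_0=0$, $f(0)=-1$, $f'(0)=1$, $D=(-9,9)$ and $d=0.01$. Then $f$ is increasing and $N$ is continuous.

Suppose that $\phi=-f$ is positive on $[0,6]$. Put $\phi_k=\phi(x_k)$ and $s_k=x_{k+1}-x_k$. While the iterates lie in $[0,6]$ they increase, and summing (H4) gives $|f'(x_k)-1|\le0.06$.

Assume that $x_{k+2}\le6$, and let $x\in[x_{k+1},x_{k+2}]$. Since $Nx_k\le x<Nx$, we have $x=Nw$ for some $w\in[x_k,x)$. Therefore
$$f'(x)\ge\frac{\phi(w)}{x-w}-d(x-w)\ge\frac{\phi(x)}{x-x_k}-d(x-x_k).$$
Equivalently, $((x-x_k)\phi(x))'\le d(x-x_k)^2$. Integrate over $[x_{k+1},x_{k+2}]$ and use $s_k,s_{k+1}\le\phi_k/0.94$ and $\phi_k\le1$. This gives
$$\phi_{k+2}\le1.06\,\frac{s_ks_{k+1}}{s_k+s_{k+1}}+ds_{k+1}(s_k+s_{k+1})\le0.6\,\phi_k .$$
The steps starting in $[0,6]$ thus have total length at most $5/0.94<6$. The iterates never leave this interval, and $\phi_k\to0$, a contradiction. Hence $f$ has a zero $x_*\in(0,6]$.

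Let $w$ be the largest point of $[0,x_*]$ with $f'(w)\ge1-dw$. If $w<x_*$, then $f'<f'(w)$ on $(w,x_*]$, so $w<Nw<x_*$. But (H4) gives $f'(Nw)\ge1-d\,Nw$, contrary to maximality. Thus $f'(x_*)\ge0.94$.

Since $7<0.94/(11d)$ and $B(x_*,7/3)\subset D$, Lemma 3.1 applies with $r=7$. It gives quadratic convergence from $0$. □

**Example 5.5** On $\mathbb R$, let $x_0=0$, $f(0)=-1$ and $f'=1+h$, where
$$h(t)=0.49\,t\sin(\pi/t^2)\quad(0<t\le1/20),\qquad h(t)=0\quad\text{otherwise}.$$
Then $\lambda=1$, and the best center constants are $K=M_0=0.49$. The derivative is not Lipschitz near $x_0$, so criteria requiring a finite $M$ or $M_1$ do not apply. Neither does the criterion of Gutiérrez and Hernández.

Every Newton step ends to the right of $0.9$, where $f'=1$. Steps starting in $[0,1/20]$ have length at least $0.9$. Since $|h|\le0.0245$, condition (H4) holds with $d=0.03$. The left side of (1.1) equals $0.98$, so Theorem 3.2 applies.

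## 6 Conclusion

For $C^1$ operators satisfying (H) with $d\le M_0/9$, Newton's method converges quadratically whenever $\lambda(M_0+\sqrt{KM_0})<1$. Beyond this threshold, no positive endpoint constant guarantees even solvability in all dimensions. Locally, the endpoint moduli that give a uniform radius of convergence are exactly the Dini moduli.

We have not settled the case $\lambda(M_0+\sqrt{KM_0})=1$, the exact threshold for $d>M_0/9$, or the least dimension of the counterexamples. The constants $9$, $1/11$ and $1/100$ are not claimed to be optimal.

## References

Argyros IK (2004) On the Newton–Kantorovich hypothesis for solving equations. J Comput Appl Math 169:315–332

Argyros IK, Hilout S (2012) Weaker conditions for the convergence of Newton's method. J Complex 28:364–387

Deuflhard P (2004) Newton methods for nonlinear problems. Affine invariance and adaptive algorithms. Springer, Berlin

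Eliashberg Y, Mishachev N (2002) Introduction to the h-principle. Graduate Studies in Mathematics, vol 48. American Mathematical Society, Providence

Ferreira OP, Svaiter BF (2012) Kantorovich's theorem on Newton's method. arXiv:1209.5704

Gutiérrez JM, Hernández MA (2000) Newton's method under weak Kantorovich conditions. IMA J Numer Anal 20:521–532

Kantorovich LV, Akilov GP (1982) Functional analysis. Pergamon Press, Oxford

Livšic AN (1972) Cohomology of dynamical systems. Math USSR Izv 6:1278–1301

Nash J (1954) $C^1$ isometric imbeddings. Ann Math 60:383–396

Proinov PD (2010) New general convergence theory for iterative processes and its applications to Newton–Kantorovich type theorems. J Complex 26:3–42

Regmi S, Argyros IK, George S, Argyros M (2023) Extended Kantorovich theory for solving nonlinear equations with applications. Comput Appl Math 42:76

Rheinboldt WC (1978) An adaptive continuation process for solving systems of nonlinear equations. Banach Center Publ 3:129–142

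Traub JF, Woźniakowski H (1979) Convergence and complexity of Newton iteration for operator equations. J ACM 26:250–258
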